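# The Critical Exponent of the Optimal-Weight Procedure for Maximin $\Phi_p$-Efficient Designs

Claude

*Autonomous unpublished manuscript*

*Abstract:* Li, Kang and Deng construct maximin $\Phi_p$-efficient designs for generalized linear models by minimizing a log-sum-exp criterion, LEA. They optimize the weights by a multiplicative iteration with exponent $\delta$, and leave its convergence open. We settle this question for finite $p$ and criteria that involve all regression coefficients. No fixed exponent works for every problem, whereas $\delta=1/\max\{p,1+\mathrm{LEA}\}$ gives monotone convergence from all positive weights. This choice cannot be enlarged by any constant factor. More precisely, fix $p$ and $\varepsilon>0$, and let $N=1/\delta$ be large. The iteration converges from all positive weights with $\mathrm{LEA}\le N+\sqrt{N\ln N}$. For suitable one-parameter logistic models, it starts from uniform weights with $\mathrm{LEA}=N+(2+\varepsilon)\sqrt{N\ln N}$ and cycles forever. For $\delta\le\min\{1/2,1/p\}$, we also find the exact efficiency threshold that guarantees local convergence.

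## 1. Introduction

An optimal design for a generalized linear model (GLM) depends on the link, the linear predictor and the coefficients, none of which may be known in advance. One remedy is to average a criterion over candidate models (Woods et al., 2006). Another is to maximize the smallest efficiency, which is a nonsmooth problem. Li, Kang and Deng (2020), henceforth LKD, replace the largest reciprocal efficiency by its log-sum-exp approximation, LEA. Their algorithm alternates between adding a support point and running a multiplicative *Optimal-Weight Procedure*. The proof of their convergence theorem takes the output of this procedure to be optimal, and their final section poses its convergence as an open problem.

Multiplicative algorithms with an exponent go back to Silvey, Titterington and Torsney (1978). For a single model and $0\le p\le1$, Yu (2010a) proved monotonicity for every $\delta\in(0,1]$, and convergence under further conditions. Zhao (2025) gave a shorter monotonicity proof, and Yu (2010b) treated Bayesian D-optimality. Chu and Li (2026) obtained rates for a class of log-homogeneous objectives. These results do not cover LEA, in which the relative importance of the models varies exponentially with the design.

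We determine how far a convergence theorem for the procedure can go. First, we give an exponent that is always safe and costs nothing extra to compute. Second, for small $\delta=1/N$, we show that the lowest criterion value from which the procedure can fail is
$$N+\Theta\big(\sqrt{N\ln N}\big),$$
with the implied constant asymptotically between 1 and 2. Third, we show that local convergence is governed by a different threshold, exactly $2N-2$ in reciprocal efficiency. Finally, we exhibit failure at the exponents that LKD recommend.

The convergence proof reduces one step of the iteration to a scalar inequality. The main counterexample is a problem on which each step rotates the weights among the design points. Symmetric cycles were used by Goujaud, Taylor and Dieuleveut (2023) for the heavy-ball method. Meng et al. (2024) found cycles below the local stability threshold for gradient descent on logistic loss. We share their strategy of fitting a problem to a prescribed cycle, but need a different construction.

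Section 2 describes the procedure and states the convergence theorem. Section 3 shows its limits, Section 4 gives explicit examples, and Section 5 lists what remains open. The proofs are in the Appendix.

## 2. The Optimal-Weight Procedure and Its Properties

### 2.1 The Criterion and the Procedure

Consider $m$ GLMs on a region $\Omega$, and fix $x_1,\dots,x_n\in\Omega$. Model $j$ has basis functions $g_j$ and GLM weight function $w_j$. For a probability vector $\lambda$, put
$$A_{ij}=w_j(x_i)g_j(x_i)g_j(x_i)^\top,\qquad I_j(\lambda)=\sum_i\lambda_iA_{ij},\qquad F_j(\lambda)=B_jI_j(\lambda)^{-1}B_j^\top ,$$
where $B_j$ is the Jacobian of the $q_j$ quantities to be estimated. The local criteria are
$$\Phi_p^j=(q_j^{-1}\operatorname{tr}F_j^p)^{1/p}\quad(p>0),\qquad \Phi_0^j=\lim_{p\to0}\Phi_p^j=(\det F_j)^{1/q_j}.$$
LKD define D-optimality by this limit, although their derivative formulas use $\ln\det F_j$. We use the limit throughout.

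**Standing assumptions.** We have $0\le p<\infty$, and each $B_j$ is square and nonsingular. Each $I_j(\lambda)$ is nonsingular when all $\lambda_i>0$. For each $i$, some $A_{ij}$ is nonzero.

These assumptions cover D- and A-optimality, and I-optimality with a nonsingular moment matrix. Let $\Phi_p^{\mathrm{opt}_j}>0$ be the minimum of $\Phi_p^j$ over all designs on $\Omega$. The reciprocal efficiencies and the LKD criteria are
$$r_j(\lambda)=\frac{\Phi_p^j(\lambda)}{\Phi_p^{\mathrm{opt}_j}}\ge1,\qquad \mathrm{EA}(\lambda)=\sum_{j=1}^m e^{r_j(\lambda)},\qquad \mathrm{LEA}(\lambda)=\ln\mathrm{EA}(\lambda).$$
We set $\mathrm{EA}=\infty$ if some $I_j$ is singular. The function EA is convex, and its sublevel sets in the simplex are compact. Write $L_{\min}$ for the minimum of LEA over $\lambda$.

With $D_i=-\partial\,\mathrm{EA}/\partial\lambda_i>0$ and $0<\delta\le1$, one step of the procedure is
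$$T_\delta(\lambda)_i=\frac{\lambda_iD_i(\lambda)^\delta}{\sum_s\lambda_sD_s(\lambda)^\delta}.\tag{2.1}$$
LKD start from uniform weights, and suggest $\delta=1$ for D-optimality and $\delta=1/2$ for A-optimality. We say that a run *converges* if $\mathrm{LEA}(\lambda^{(k)})\to L_{\min}$. Throughout, $N=1/\delta$, which need not be an integer.

### 2.2 Connection to the Classical Multiplicative Algorithm

If $m=1$, the factor $e^{r_1}$ cancels from (2.1), leaving the classical algorithm. The following heuristic shows what changes when $m>1$.

Suppose the worst model has reciprocal efficiency $L$. A point that serves only a model with reciprocal efficiency $r<L$ has a derivative of relative size about $e^{r-L}$. One step can therefore raise $r$ to about $re^{(L-r)/N}$. When $L$ is slightly above $N$, the choice $r=N$ overshoots $L$ by about $(L-N)^2/(2N)$. The proofs show that the overshoot matters once it is of order $\ln N$.

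### 2.3 Convergence Theorem

For a sufficiently large absolute constant $N_0$, define
$$\bar L(\delta)=\begin{cases}N-1,&N<N_0,\\ N+\sqrt{N\ln N},&N\ge N_0.\end{cases}$$

**Theorem 1 (Monotone Convergence).** *Let $\lambda^{(0)}$ be positive and $\lambda^{(k+1)}=T_{\delta_k}(\lambda^{(k)})$. Suppose that $\inf_k\delta_k>0$ and that, for every $k$,*
$$p\delta_k\le1,\qquad \mathrm{LEA}(\lambda^{(k)})\le\bar L(\delta_k).$$
*Then $\mathrm{LEA}(\lambda^{(k)})$ is nonincreasing and tends to $L_{\min}$. For a constant exponent, it suffices to check the conditions at $k=0$.*

Since $\bar L(\delta)\ge N-1$, we obtain a rule that does not involve $N_0$.

**Corollary 1 (A Safe Exponent).** *With*
$$\delta_k=1/\max\{p,\ 1+\mathrm{LEA}(\lambda^{(k)})\},\tag{2.2}$$
*the procedure converges monotonically from all positive starting weights.*

## 3. Limits on the Exponent

The counterexamples in this section use one-parameter logistic models. They therefore hold for every $p$ simultaneously.

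**Lemma 1.** *Let $(c_{ij})\in[0,1]^{n\times m}$ have no zero row or column. There are $m$ logistic models and $n$ distinct points such that $r_j(\lambda)=1/\sum_ic_{ij}\lambda_i$ for every $p$.*

### 3.1 Cycles Just Above the Convergence Level

**Theorem 2 (Periodic Runs).** *Fix $\varepsilon\in(0,1)$. For all sufficiently large $N$, and every $L$ with*
$$N+(2+\varepsilon)\sqrt{N\ln N}\le L\le N/\varepsilon,$$
*there is a problem with one-parameter logistic models for which:*

1. *the run with exponent $1/N$ from uniform weights is periodic, and $\mathrm{LEA}(\lambda^{(k)})=L$ for all $k$;*
2. *$L_{\min}\le\varepsilon L$.*

Thus the LEA-efficiency of every iterate is at most $\varepsilon$. Since LEA is constant along the run, the example also applies to exponents chosen from the current criterion value. For any $c>1$, take $\varepsilon<1/c$ and $L=cN-1$. This shows that Corollary 1 becomes false when (2.2) is multiplied by $c$.

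Define the *critical level* $L_p^*(\delta)$ as the infimum of $\mathrm{LEA}(\lambda^{(0)})$ over all problems on which the run with exponent $\delta$ from uniform weights does not converge. Theorems 1 and 2 give the main conclusion.

**Corollary 2 (The Critical Level).** *For every fixed $p$, as $\delta\to0$,*
$$N+\sqrt{N\ln N}\ \le\ L_p^*(\delta)\ \le\ N+(2+o(1))\sqrt{N\ln N}.$$
*The same bounds hold if arbitrary positive starting weights are allowed.*

For monotonicity, even the constant 1 in Theorem 1 is best possible.

**Proposition 1.** *Fix $c>1$. For large $N$, there are two models, two points and positive weights with $\mathrm{LEA}=N+c\sqrt{N\ln N}+o(1)$ at which one step of (2.1) increases LEA.*

### 3.2 Convergence Near the Optimal Weights

**Theorem 3 (The Local Threshold).** *Let $\delta\le1/2$ and $p\delta\le1$.*

1. *If $\max_jr_j<2N-2$ at every optimal weight vector, the procedure converges from all positive weights whose criterion value is sufficiently close to $L_{\min}$.*
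2. *There is a two-model problem with $r_1=r_2=2N-2$ at the optimum, on which the worst-case efficiency tends to zero from every positive nonoptimal start.*

For A-optimality with $\delta=1/2$, the threshold is a worst-case efficiency of exactly 50%. Note that the problems in Theorem 2 satisfy the hypothesis of part 1, because $\max_jr_j\le L_{\min}\le N$. Their cycles coexist with a locally attracting optimum.

## 4. Examples

### 4.1 Many Candidate Models

*Example 1.* Take two points and $c\ge1$. By Lemma 1, we may let $m-1$ models have $r_j=c/\lambda_1$, and one have $r_m=c/\lambda_2$. For $u=\ln(\lambda_1/\lambda_2)$, the iteration is
$$u'=(1-2\delta)u-2c\delta\sinh u+b,\qquad b=\delta\ln(m-1).\tag{4.1}$$
Let $c=1$, so that uniform weights have efficiency $1/2$ under every model. Given $\delta\in(0,1]$, choose $m>2$ so large that $\delta\sinh b\ge2b$. For $\delta=1$, ten models suffice.

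The first step from uniform weights gives $u=b$. Whenever $|u|\ge b$,
$$|u'|\ge2\delta\sinh|u|-2|u|\ge2|u|.$$
The worst-case efficiency therefore falls from $1/2$ to zero. Hence no fixed exponent works for every problem, whatever the value of $p$.

### 4.2 Uncertain Coefficients in Simple Logistic Regression

*Example 2.* Consider A-optimality with $\delta=1/2$. Let $\Omega=[-1,1]$, $g=(1,x)^\top$, $\beta_1=(3,3)^\top$ and $\beta_2=(3,-3)^\top$. For two points,
$$\operatorname{tr}I^{-1}=\frac1{(x_2-x_1)^2}\left[\frac{1+x_2^2}{\lambda_1w(x_1)}+\frac{1+x_1^2}{\lambda_2w(x_2)}\right],\qquad \frac1w=2+2\cosh(\beta^\top g).$$
By symmetry, both models have the same minimal trace $V$. Using the points $-1$ and $0$ in model 1 gives $V\le(2+\sqrt{4+4\cosh3})^2<75$.

Run the procedure on $x_1=-1$ and $x_2=0.9$. Then $Vr_j=a_j/\lambda_1+b_j/\lambda_2$, where, to three decimals,
$$(a_1,b_1,a_2,b_2)=(2.006,\ 166.687,\ 203.277,\ 2.266).$$
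With $\Delta=r_2-r_1$, the update is
$$\Big(\frac{\lambda_1'}{\lambda_2'}\Big)^2=\frac{a_1+a_2e^\Delta}{b_1+b_2e^\Delta}.$$
The right side increases with $\Delta$, and $\Delta$ decreases with $\lambda_1$. Evaluation at the endpoints gives
$$\lambda_1\le0.5\ \Rightarrow\ \Delta>0.98\ \Rightarrow\ \lambda_1'>0.63,$$
$$\lambda_1\ge0.63\ \Rightarrow\ \Delta<-1.66\ \Rightarrow\ \lambda_1'<0.34.$$
The run from uniform weights alternates between these intervals forever. Since the minimizer of LEA is unique here, the run does not converge.

## 5. Discussion

The Optimal-Weight Procedure needs an exponent that shrinks as the criterion grows. Rule (2.2) supplies one, and Theorem 2 shows that its leading constant is optimal. These results concern the weight step on given points. We do not claim that the outer algorithm of LKD must visit the point sets in our examples.

Three questions remain. The first is the exact constant, between 1 and 2, in Corollary 2. The second is whether cycles at that level can be attracting, which our construction does not address. The third is the treatment of nonsquare $B_j$, where optimal information matrices can be singular.

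## Appendix

For weights $\lambda$ with finite LEA, define
$$S=\sum_jr_je^{r_j},\qquad\theta_j=\frac{r_je^{r_j}}S,\qquad\pi_{ij}=-\lambda_i\frac{\partial\ln r_j}{\partial\lambda_i},\qquad d_i=\frac{D_i}S.$$
Each $r_j$ is nonincreasing in the weights and homogeneous of degree $-1$. Hence
$$\pi_{ij}\ge0,\qquad\sum_i\pi_{ij}=1,\qquad\lambda_id_i=\sum_j\theta_j\pi_{ij},\qquad\sum_i\lambda_id_i=1.\tag{A.1}$$
In particular, $T_\delta\lambda=\lambda$ exactly when $d_i=1$ on the support of $\lambda$. Call $(\lambda,\delta)$ a *descent pair* if either $T_\delta\lambda=\lambda$ or $\mathrm{EA}(T_\delta\lambda)<\mathrm{EA}(\lambda)$.

For $p\le1$, the next bound is contained in the arguments of Yu (2010a) and Zhao (2025).

**Lemma 2.** *Let $\lambda'$ have the same support as $\lambda$. Put $t_i=\lambda_i/\lambda_i'$ on this support, and $P=\max\{1,p\}$. Then*
$$r_j(\lambda')\le r_j(\lambda)\Big(\sum_i\pi_{ij}t_i^P\Big)^{1/P}.$$

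*Proof.* Drop the index $j$. Write $I=I(\lambda)$, $F=F(\lambda)$ and $C_i=\lambda_iBI^{-1}A_iI^{-1}B^\top$. Then $\sum_iC_i=F$ and $\pi_i=\operatorname{tr}(F^{p-1}C_i)/\operatorname{tr}F^p$. The matrix
$$\sum_i\lambda_i\begin{pmatrix}t_i^{-1}&1\\1&t_i\end{pmatrix}\otimes A_i=\begin{pmatrix}I(\lambda')&I\\I&\sum_i\lambda_it_iA_i\end{pmatrix}$$
is positive semidefinite. Taking a Schur complement gives $F(\lambda')\preceq\sum_it_iC_i$.

For $p\le1$, the criterion is an increasing, concave and homogeneous function of $F$ (Pukelsheim, 1993, Chapter 6). Its tangent plane at $F$ gives the claim.

For $p>1$, we use the data processing inequality of Beigi (2013) and Frank and Lieb (2013). For positive definite $X,W$, it states that
$$Q(X,W)=\operatorname{tr}\big[\big(W^{(1-p)/(2p)}XW^{(1-p)/(2p)}\big)^p\big]$$
does not increase when a completely positive trace-preserving map is applied to both arguments. Rescale $B$ so that $\operatorname{tr}F^p=1$, and omit the indices with $C_i=0$. Take
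$$W=\operatorname{diag}(\pi_i),\qquad X=\operatorname{diag}(\pi_it_i),\qquad \mathcal E(U)=\sum_i\frac{U_{ii}}{\pi_i}F^{(p-1)/2}C_iF^{(p-1)/2}.$$
The map $\mathcal E$ is completely positive and trace-preserving, and $\mathcal E(W)=F^p$. The inequality reads $\operatorname{tr}[(\sum_it_iC_i)^p]\le\sum_i\pi_it_i^p$, which proves the claim. ∎

The next lemma reduces descent to the scalar inequality
$$e^{r(\tau-1)}-1<r(\tau^N-\tau^{N-1}).\tag{A.2}$$

**Lemma 3.** *Let $\delta<1$ and $p\delta\le1$. Put*
$$a_j=\sum_i\frac{\pi_{ij}}{d_i},\qquad Y=\sum_j\theta_ja_j^{1-\delta},\qquad\tau_j=Ya_j^\delta.$$
*Then $\tau_j^N\le1/\theta_j$. If $(r_j,\tau_j)$ satisfies (A.2) whenever $\tau_j\ne1$, then $(\lambda,\delta)$ is a descent pair.*

*Proof.* By (A.1), $\sum_j\theta_ja_j=1$. Jensen's inequality gives
$$Z:=\sum_i\lambda_id_i^\delta=\sum_j\theta_j\sum_i\pi_{ij}d_i^{\delta-1}\le Y\le1.$$
Thus $\tau_j^N=Y^Na_j\le1/\theta_j$. Moreover,
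$$\sum_j\theta_j\tau_j^N=Y^N=\sum_j\theta_j\tau_j^{N-1}.\tag{A.3}$$

For $\lambda'=T_\delta\lambda$, we have $t_i=Zd_i^{-\delta}$. Since $P\delta\le1$, Lemma 2 and Jensen's inequality yield $r_j(\lambda')\le r_jZa_j^\delta\le r_j\tau_j$. Therefore
$$\mathrm{EA}(\lambda')-\mathrm{EA}(\lambda)\le\sum_je^{r_j}\big(e^{r_j(\tau_j-1)}-1\big)\le S\sum_j\theta_j(\tau_j^N-\tau_j^{N-1})=0.$$
Equality requires $Z=Y$ and all $\tau_j=1$. Then $Z=1$ by (A.3), and strict concavity of $d\mapsto d^\delta$ gives $d_i=1$ on the support. ∎

**Lemma 4.** *Let $N\ge2$, $L=\bar L(\delta)$ and $0<r\le L$. Then (A.2) holds for all positive $\tau\ne1$ with $\tau^N\le Le^L/(re^r)$.*

*Proof.* The function
$$\kappa(y)=\ln\frac{e^y-1}{y}=\ln\int_0^1e^{ty}\,dt$$
is convex, with $\kappa(0)=0$, $\kappa'(0)=1/2$ and $0<\kappa'<1$. Inequality (A.2) says that
$$\psi(\tau)=(N-1)\ln\tau-\kappa(r(\tau-1))$$
has the sign of $\tau-1$. The function $\psi$ is strictly concave, and
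$$\psi(1)=0,\qquad\psi'(1)=N-1-r/2.\tag{A.4}$$
Since $L\le2N-2$, this settles $\tau<1$.

For $\tau>1$, put $s=L-r+\ln(L/r)$, which we may assume positive. By concavity it suffices to check the endpoint $\tau=e^{s/N}$. That is, we need
$$\kappa(y)<s(1-\delta),\qquad\text{where }y=r(e^{s/N}-1).\tag{A.5}$$

*Case 1: $L=N-1$.* From $L-r\le L\ln(L/r)$ we get $s\le N\ln(L/r)$, so $re^{s/N}\le L$. Hence
$$\kappa(y)<y\le L(1-e^{-s/N})\le s(1-\delta).$$

In the other two cases, $L=N+\gamma$ with $\gamma=\sqrt{N\ln N}$, and $N$ is large. All estimates are uniform in $r$.

*Case 2: $s\le2\sqrt N$.* Here $y\le(L/N)se^{s/N}\le s(1+2\gamma/N)$. The function $t-\kappa(t)$ is concave, vanishes at zero, and exceeds $\ln t$ for $t>0$. Thus $s-\kappa(s)\ge s\ln(2\sqrt N)/(2\sqrt N)$. Using $0<\kappa'<1$, we obtain
$$\kappa(y)\le s\left(1-\frac{\ln(2\sqrt N)}{2\sqrt N}+2\sqrt{\frac{\ln N}N}\right)<s(1-\delta).$$

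*Case 3: $s>2\sqrt N$.* The quantity $r+y=L^\delta r^{1-\delta}e^{(L-r)/N}$ is largest at $r=N-1$. Consequently,
$$r+y\le(N-1)\Big(\frac L{N-1}\Big)^\delta e^{(\gamma+1)/N}=L+\tfrac12\ln N+o(1).$$
Inequality (A.5) is equivalent to
$$e^{r+y-L}-e^{r-L}<L(1-e^{-s/N}).$$
The left side is at most $(1+o(1))\sqrt N$, and the right side is at least $(2-o(1))\sqrt N$. ∎

The passage from descent to convergence follows the approach of Yu (2010a).

**Lemma 5.** *Let $\mathcal C$ be a compact set of descent pairs, each with finite LEA and $0<\delta<1$. A run from positive weights converges if $(\lambda^{(k)},\delta_k)\in\mathcal C$ for all $k$.*

*Proof.* The values $\mathrm{EA}(\lambda^{(k)})$ decrease to a limit. The map $T$ preserves supports, so both $T$ and $\mathrm{EA}\circ T$ are continuous on $\mathcal C$. Every accumulation pair $(\bar\lambda,\bar\delta)$ therefore satisfies $T_{\bar\delta}\bar\lambda=\bar\lambda$. It follows that $\lambda^{(k+1)}-\lambda^{(k)}\to0$, so the set of accumulation points of the weights is connected.

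Let $\bar\lambda$ and $\tilde\lambda$ be accumulation points with the same support. They have the same value of EA, and $\nabla\mathrm{EA}(\bar\lambda)^\top(\tilde\lambda-\bar\lambda)=0$. The tangent plane at $\bar\lambda$ thus also supports EA at $\tilde\lambda$. Now EA is convex and differentiable on the open subset of $\mathbb R^n$ where all $I_j\succ0$. Hence the two gradients agree, and so do the two vectors $d$.

There are finitely many supports, so connectedness implies that $d(\lambda^{(k)})$ has a limit $d^\infty$. Since $Z\le1$,
$$\lambda_i^{(k+1)}\ge\lambda_i^{(k)}d_i(\lambda^{(k)})^{\delta_k}.$$
If $d_i^\infty>1$, this weight would grow without bound. Thus at every accumulation point $d_i\le1$ for all $i$, with equality on the support. By convexity, such a point minimizes EA. ∎

**Proof of Theorem 1.** Since $\mathrm{LEA}\ge1$, the hypotheses force $\delta_k\le1/2$. Let $\mathcal C$ consist of the pairs with
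$$\inf_k\delta_k\le\delta\le1/2,\qquad p\delta\le1,\qquad\mathrm{LEA}(\lambda)\le\min\{\mathrm{LEA}(\lambda^{(0)}),\bar L(\delta)\}.$$
This set is compact because $\bar L$ is upper semicontinuous. At such a pair, with $L=\bar L(\delta)$, we have $r_j\le L$ and $S\le Le^L$. Hence $\tau_j^N\le Le^L/(r_je^{r_j})$, and Lemmas 3 and 4 show that it is a descent pair. By induction the run stays in $\mathcal C$. For a constant exponent, this induction uses the conditions only at $k=0$. Lemma 5 completes the proof. ∎

**Proof of Lemma 1.** Take $\Omega=[0,1]^{m+1}$. Let model $j$ have the $j$th coordinate as its only regressor, with coefficient 1. When that coordinate equals $t$, the information is $\varphi(t)=t^2/(2+2\cosh t)$, which increases continuously from zero on $[0,1]$. Choose the $j$th coordinate of $x_i$ so that $\varphi=c_{ij}\varphi(1)$. Use the last coordinate to make the points distinct. ∎

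For Theorem 2, we first give conditions under which a prescribed rotation of the weights can be realized. Indices are taken modulo $K\ge2$.

**Lemma 6.** *Let $\mu=(\mu_0,\dots,\mu_{K-1})$ be a positive probability vector. Put*
$$v_k=N\ln\frac{\mu_{k+1}}{\mu_k},\qquad G_j=L\Big(1-\frac{\mu_0}{\mu_j}\Big),\qquad\Gamma_j=\max_k(v_{k-j}-v_k).$$
*Suppose that*
$$(L-1)\mu_0>1,\tag{A.6}$$
$$2L\,\frac{\max_k\mu_k}{\mu_0}\sum_{s\ne0}e^{v_s-v_0}<1,\tag{A.7}$$
$$\sum_{j\ne0}e^{2+\Gamma_j-G_j}<\tfrac12.\tag{A.8}$$
*Then there is a problem as in Lemma 1, with $K$ points and $K$ models, such that $T_\delta^t(\mu)_k=\mu_{k+t}$ for all $t\ge0$. Along this run $\mathrm{LEA}=L$, while $L_{\min}\le(L+1)K\mu_0+\ln K$.*

*Proof.* The differences defining $\Gamma_j$ sum to zero, so $\Gamma_j\ge0$. Hence (A.8) gives $G_j>2$ for $j\ne0$, and $\mu_0$ is the smallest weight. Since $G_j<L$, it also gives $L>\ln K$.

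Put $b_s=e^{v_s-v_0}$, and consider the box $\mathcal B=\{\alpha:b_s/2\le\alpha_s\le b_s\text{ for all }s\}$. For $\alpha\in\mathcal B$, set
$$c_{ij}=\frac{\alpha_{i-j}}z,\qquad r_j=\frac z{\sum_s\alpha_s\mu_{j+s}},$$
where $z>0$ is the unique number with $\sum_je^{r_j}=e^L$. It depends continuously on $\alpha$. By (A.7),
$$r_j=\frac z{\alpha_0\mu_j(1+\epsilon_j)}\quad\text{with }0\le\epsilon_j<\frac1L,\qquad\text{so}\qquad r_j\le r_0\Big(1+\frac1L\Big)\frac{\mu_0}{\mu_j}.\tag{A.9}$$

If $r_0\le L-1$, then $r_j\le L-G_j$. Together with (A.8), this would give $\sum_je^{r_j}<e^L(e^{-1}+1/2)<e^L$. Therefore $L-1<r_0\le L$. Now (A.9) gives $r_j-r_0\le2-G_j<0$ for $j\neq0$, and so
$$\omega_j(\alpha):=\frac{r_j^2e^{r_j}}{r_0^2e^{r_0}}\le e^{2-G_j}\qquad(j\ne0).$$

Define the continuous map
$$\Psi(\alpha)_k=b_k-\sum_{j\ne0}\omega_j(\alpha)\,\alpha_{k-j}.$$
Since $\alpha_{k-j}\le b_ke^{\Gamma_j}$, condition (A.8) shows that $\Psi$ maps $\mathcal B$ into itself. By Brouwer's theorem, it has a fixed point $\alpha$.

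For this $\alpha$, conditions (A.7) and (A.6) give
$$0<c_{ij}\le\alpha_0/z\le1/(r_0\mu_0)<1,$$
so Lemma 1 applies. At the weights $\mu$,
$$D_k=\sum_jr_j^2e^{r_j}c_{kj}\ \propto\ \alpha_k+\sum_{j\ne0}\omega_j\alpha_{k-j}=b_k\ \propto\ (\mu_{k+1}/\mu_k)^N.$$
Thus $T_\delta(\mu)_k=\mu_{k+1}$. The matrix $(c_{ij})$ is circulant, so cyclic shifts preserve EA and commute with $T_\delta$. This proves the assertions about the run.

Finally, at equal weights every reciprocal efficiency is at most $Kz/\alpha_0\le(L+1)K\mu_0$. This gives the bound on $L_{\min}$. ∎

**Proof of Theorem 2.** All asymptotic statements are for fixed $\varepsilon$ and $N\to\infty$, uniformly in $L$. Put
$$\eta=\frac\varepsilon4,\qquad c=2+3\eta,\qquad\sigma=\eta\ln N,\qquad J=\Big\lceil\frac{c\sqrt{N\ln N}}\sigma\Big\rceil,\qquad\gamma=J\sigma.$$
Then $\gamma=c\sqrt{N\ln N}+O(\ln N)$, so $L\ge N+\gamma$ for large $N$.

*The weights.* Prescribe
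$$(v_0,\dots,v_{K-1})=\big(v_0,\ \underbrace{2\sigma,\dots,2\sigma}_{H\text{ times}},\ \sigma,\ 0,\ -\sigma,\ \dots,\ -J\sigma\big),\qquad K=H+J+3.$$
Choose the integer $H$ and the number $v_0\in[2\ln N+2\sigma,\ 2\ln N+4\sigma)$ so that the entries sum to zero. Then
$$K\sim H\sim\frac{J^2}4\sim\frac{c^2N}{4\eta^2\ln N}.$$
Let $u_j=\sum_{k<j}v_k$ and $\mu_j\propto e^{u_j/N}$. The sequence $u_j$ rises from zero to $\sigma J(J+1)/2=O(N)$, and then falls back to zero. Thus $\max_k\mu_k/\mu_0=O(1)$.

*Conditions (A.6) and (A.7).* The product $(L-1)\mu_0$ is at least a constant multiple of $N/K$, which tends to infinity. Also $v_s-v_0\le-2\ln N$ for $s\ne0$. The left side of (A.7) is therefore $O(LK/N^2)=O(1/\ln N)$.

*Condition (A.8).* We have
$$G_j\ge(N+\gamma)(1-e^{-u_j/N}),\qquad\Gamma_j\le v_0+\gamma.$$
We split the sum into three ranges.

(i) Let $1\le j\le J$. Then $u_j=v_0+2\sigma(j-1)=o(N)$, so $G_j\ge(1-o(1))u_j$. In each period, the sequence $v$ has one downward step of size $v_0-2\sigma\ge\sigma$. Its other downward steps have size $\sigma$. Hence $\Gamma_j\le v_0-2\sigma+(j-1)\sigma$. Since $u_j=O(j\sigma)$,
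$$G_j-\Gamma_j\ge(j+1)\sigma-o(j\sigma)\ge j\sigma/2.$$
These terms contribute $o(1)$.

(ii) Let $J<j\le K-2$. By unimodality, $u_j\ge\min\{u_J,u_{K-2}\}=2\gamma-\sigma$. Thus $G_j\ge(2-o(1))\gamma$, while $\Gamma_j\le(1+o(1))\gamma$. These terms contribute $O(Ke^{-\gamma/2})=o(1)$.

(iii) Let $j=K-1$. Here $u_j=\gamma$, so
$$G_j\ge\gamma+\frac{\gamma^2}{2N}+O\Big(\frac{\gamma^3}{N^2}\Big)=\gamma+\frac{c^2}2\ln N+o(1),\qquad\Gamma_j\le\gamma+(2+4\eta)\ln N.$$
Since $c^2/2>2+6\eta$, this term is also $o(1)$. Hence (A.8) holds for large $N$.

*The optimal value.* The mean of $u_1,\dots,u_{H+1}$ is at least $\sigma H\sim c^2N/(4\eta)$. Jensen's inequality gives
$$K\mu_0=\frac K{\sum_je^{u_j/N}}\le(1+o(1))e^{-c^2/(4\eta)}<\eta.$$
Therefore $(L+1)K\mu_0+\ln K<\varepsilon L$ for large $N$.

*The uniform start.* This last inequality and (A.6)–(A.8) are strict, and their terms are continuous in $\mu$. We may thus replace $\mu$ by a nearby rational vector $(n_0/n,\dots,n_{K-1}/n)$ before applying Lemma 6. Repeat row $k$ of the resulting matrix $n_k$ times, and realize the rows by $n$ distinct points using Lemma 1.

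Uniform weights give the $k$th group total weight $\mu_k$. Weights stay equal within each group, and the group totals follow the $K$-point iteration. The run is therefore periodic with $\mathrm{LEA}=L$, and $L_{\min}\le\varepsilon L$. ∎

**Proof of Proposition 1.** Put $\gamma=c\sqrt{N\ln N}$, $R=N+\gamma$ and $\lambda=(1-1/N,\,1/N)$. In Lemma 1, take the diagonal matrix for which $r_1(\lambda)=R$ and $r_2(\lambda)=N$. Then $\mathrm{LEA}(\lambda)=R+o(1)$ and
$$s:=\ln(D_1/D_2)=\gamma-\ln N+o(1).$$
One step multiplies $r_1$ by $t=\lambda_1+\lambda_2e^{-s/N}\ge1-s/N^2$, and multiplies $r_2$ by $te^{s/N}$. Hence
$$r_1'\ge R-\frac{2\gamma}N,\qquad r_2'\ge N+s+\frac{s^2}{2N}-o(1)=R+\Big(\frac{c^2}2-1\Big)\ln N+o(1).$$
It follows that
$$e^{-R}\{\mathrm{EA}(T_\delta\lambda)-\mathrm{EA}(\lambda)\}\ge(1-o(1))N^{c^2/2-1}-\frac{2\gamma}N-e^{-\gamma}.$$
This is positive for large $N$, because $c^2/2-1>-1/2$. ∎

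**Proof of Theorem 3.** For part 1, use compactness of the optimal set to choose $\bar r<2N-2$ strictly above every $r_j$ on that set. By (A.4), there is $\zeta>0$ such that (A.2) holds whenever $1\le r\le\bar r$ and $0<|\tau-1|\le\zeta$.

The numbers $\tau_j$ of Lemma 3 are continuous in $\lambda$ and equal 1 on the optimal set. On a sublevel set sufficiently close to the minimum, we therefore have $r_j\le\bar r$ and $|\tau_j-1|\le\zeta$ for all $j$. By Lemma 3, each point of this set forms a descent pair with $\delta$. The set is thus invariant, and Lemma 5 applies.

For part 2, take $m=2$ and $c=N-1$ in (4.1). The optimum is $u=0$, where $r_1=r_2=2N-2$. The iteration satisfies
$$|u'|=|u|+2(1-\delta)(\sinh|u|-|u|).$$
Thus $|u|\to\infty$ from every $u\ne0$, and the smaller efficiency tends to zero. ∎
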